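\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsthm,amsfonts}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\T}{^{\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Robust Policy Evaluation by One Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit policy evaluation with linear function approximation in \emph{robust} Markov decision processes. Tamar, Xu and Mannor showed that the projected robust Bellman operator is a $\beta$-contraction when the discounted transitions are dominated by $\beta$ times those of an exploration chain, and deduced the convergence of a sampling based algorithm. Their proof combines a pointwise comparison with two non-expansiveness lemmas. We replace these three estimates by a \emph{single} Cauchy--Schwarz inequality on pairs of states, and give a short proof of the sampling result, which they stated without one. The same inequality yields the optimal modulus $\min\{\beta,\sqrt{\gamma\beta}\}$, where $\gamma$ is the discount factor, and needs the domination to hold only on average.
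\end{abstract}

\section{Introduction}
A Markov decision process (MDP; \cite{puterman}) describes a controlled system through its rewards and transition probabilities. When the probabilities are only known to lie in some set, the robust MDP framework \cite{iyengar,nilim} assigns to each policy its worst value over that set. This value solves a non-linear Bellman equation with one unknown per state.

For problems with too many states, Tamar, Xu and Mannor \cite{txm,tmx} proposed to project the equation onto the span of a few features. Their main result (Proposition~3, Corollary~4 and Proposition~5 of \cite{txm}) is that, under a domination assumption, the robust Bellman operator and its projection contract in a weighted Euclidean norm, and a sampled value iteration converges to the projected fixed point. Later studies adapted this result to model-free algorithms \cite{roy,panaganti} or quoted it \cite{zhou}, while others avoid it by changing the algorithm \cite{mandal}. We know of no proof of it simpler than the original.

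This paper gives a simpler proof. The original estimates the minimization, the exploration chain and the projection one after another. We instead write the squared norm of a projected vector as an inner product, which turns the whole problem into one sum over pairs of states. Bounding this sum takes only the row and column sums of its weights. Our contributions are:
\begin{enumerate}
\item A proof of both contraction statements by one chain of inequalities, with no auxiliary lemma.
\item A complete proof of convergence for the sampled algorithm.
\item The optimal contraction modulus and a weaker assumption, both read off the same chain.
\end{enumerate}

\section{Background}
We recall the setting of \cite{txm} in matrix notation.

\subsection{Robust Markov Decision Processes}
Let $\cX$ be a finite set of states, $\cZ$ a possibly empty set of terminal states of value zero, and $\gamma\in(0,1]$ a discount factor. A policy $\pi$ is fixed throughout, and $r\in\R^{\cX}$ is its reward vector. At state $x$, the law of the next state belongs to a nonempty set $\cP(x,\pi(x))$ of distributions on $\cX\cup\cZ$, which need not be closed or convex.

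Let $\cP$ be the set of all $\cX\times\cX$ matrices whose row $x$ is, for each $x$, the restriction to $\cX$ of a member of $\cP(x,\pi(x))$. The rows of $P\in\cP$ are thus nonnegative, sum to at most $1$, and may be chosen independently of each other (\emph{rectangularity}; \cite{iyengar}). The robust Bellman operator is
\begin{equation*}
T^\pi v = r+\gamma\inf_{P\in\cP}Pv .
\end{equation*}
Infima, suprema, absolute values and inequalities of vectors and matrices are taken entrywise. For $\gamma<1$, the worst-case value of $\pi$ is the fixed point of $T^\pi$ \cite{iyengar,nilim}. This fact motivates the results but is not used in proving them.

\subsection{Projected Equations}
For a positive vector $d\in\R^{\cX}$, let $D=\mathrm{diag}(d)$, $\langle y,z\rangle_d=y\T Dz$ and $\|y\|_d^2=\langle y,y\rangle_d$. Let $\Phi$ be the matrix whose rows are the feature vectors $\phi(x)\T$. It has full column rank, as the algorithms of \cite{txm} require. The orthogonal projection onto its range is
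\begin{equation*}
\Pi=\Phi(\Phi\T D\Phi)^{-1}\Phi\T D .
\end{equation*}
We allow $\Phi=I$, in which case $\Pi=I$. The approximate value function $\Phi w$ is defined by
\begin{equation}\label{eq:proj}
\Phi w=\Pi T^\pi(\Phi w).
\end{equation}

\section{Robust Policy Evaluation}
This section proves the main result of \cite{txm}. We establish the contraction, apply it to the exact iteration and then to the sampled one, and finally compare the argument with earlier work.

\subsection{The Contraction Property}
Let $\hat P$ be the transition matrix of an \emph{exploration} chain on $\cX\cup\cZ$, restricted to $\cX$, and let $\nu$ be its initial distribution. The two assumptions below are those of \cite{txm}. The first one specifies $d$.

\begin{assumption}\label{ass:d}
One of the following holds.
\begin{enumerate}
\item[(a)] $\cZ=\emptyset$, and as $t\to\infty$ every row of $\hat P^t$ converges to the same positive vector $d\T$.
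\item[(b)] $\cZ\neq\emptyset$, every row sum of $\hat P^{|\cX|}$ is less than $1$, and the (therefore finite) vector $d\T=\sum_{t\ge0}\nu\T\hat P^t$ is positive.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:dom}
For some $\beta\in(0,1)$, every $P\in\cP$ satisfies $\gamma P\le\beta\hat P$.
\end{assumption}

Set $\alpha=\min\{\gamma,\beta\}$ and $\rho=\sqrt{\alpha\beta}$, so that $\rho\le\beta$.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:d} and \ref{ass:dom}, all $y,z\in\R^{\cX}$ satisfy
\begin{equation*}
\|\Pi T^\pi y-\Pi T^\pi z\|_d\le\rho\,\|y-z\|_d .
\end{equation*}
\end{proposition}

\begin{proof}
We have $d\T\hat P\le d\T$: in case (a), letting $t\to\infty$ in $\hat P^t\hat P=\hat P^{t+1}$ gives equality, and in case (b), $d\T\hat P=d\T-\nu\T$. The rows of $P$ and $\hat P$ sum to at most $1$, so by Assumption~\ref{ass:dom} the weights $m_P(x,x')=\gamma\,d_xP(x,x')$ satisfy
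\begin{equation}\label{eq:marg}
\sum_{x'}m_P(x,x')\le\alpha\,d_x,\qquad \sum_{x}m_P(x,x')\le\beta\,d_{x'}\qquad\text{for all }P\in\cP .
\end{equation}
Put $g=\Pi(T^\pi y-T^\pi z)$ and $h=y-z$. Then
\begin{equation}\label{eq:chain}
\|g\|_d^2=\langle g,\,T^\pi y-T^\pi z\rangle_d
\le\sup_{P\in\cP}\sum_{x,x'}m_P(x,x')\,|g(x)|\,|h(x')|
\le\sqrt{\alpha}\,\|g\|_d\cdot\sqrt{\beta}\,\|h\|_d .
\end{equation}
The equality is the orthogonality that defines $\Pi$. The first inequality holds since $|\inf_P Py-\inf_P Pz|\le\sup_P P|h|$ and the rows of $P$ are chosen independently. The second is Cauchy--Schwarz with weights $m_P$, since \eqref{eq:marg} gives $\sum m_P(x,x')g(x)^2\le\alpha\|g\|_d^2$ and $\sum m_P(x,x')h(x')^2\le\beta\|h\|_d^2$. Hence $\|g\|_d\le\rho\|h\|_d$.
\end{proof}

Since $\rho\le\beta$, this proves Corollary~4 of \cite{txm}. The case $\Pi=I$ says that $T^\pi$ is itself a $\rho$-contraction, which proves Proposition~3 of \cite{txm}.

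\subsection{The Exact Iteration}
Robust projected value iteration (RPVI; \cite{txm}) is the recursion $\Phi w_{k+1}=\Pi T^\pi(\Phi w_k)$. Its guarantees follow in the usual way.

\begin{corollary}\label{cor:rpvi}
Under Assumptions \ref{ass:d} and \ref{ass:dom}, $T^\pi$ has a unique fixed point $V^\pi$, and \eqref{eq:proj} has a unique solution $w^*$. With $v^*=\Phi w^*$ and the RPVI iterates $w_k$, we have
\begin{equation*}
\|\Phi w_k-v^*\|_d\le\rho^k\|\Phi w_0-v^*\|_d,
\qquad
\|v^*-V^\pi\|_d\le\frac{\|\Pi V^\pi-V^\pi\|_d}{1-\rho}.
\end{equation*}
\end{corollary}

\begin{proof}
Banach's fixed point theorem and the injectivity of $\Phi$ give everything but the last bound. For that bound, take norms in $v^*-V^\pi=(\Pi T^\pi v^*-\Pi T^\pi V^\pi)+(\Pi V^\pi-V^\pi)$.
\end{proof}

\subsection{The Sampled Iteration}
Let the samples $x_t$ be the first $N$ states of the exploration chain in case (a), and the non-terminal states of $N$ independent episodes started from $\nu$ in case (b). The sampled algorithm of \cite{txm} evaluates $T^\pi$ at these states using the model, and iterates
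\begin{equation}\label{eq:sampled}
w_{k+1}=\Big(\sum_t\phi(x_t)\phi(x_t)\T\Big)^{-1}\sum_t\phi(x_t)\,\big(T^\pi(\Phi w_k)\big)(x_t).
\end{equation}
Let $D_N$ be the diagonal matrix of visit counts divided by $N$. Grouping the samples by state turns \eqref{eq:sampled} into
\begin{equation*}
\Phi w_{k+1}=\Pi_NT^\pi(\Phi w_k),\qquad \Pi_N=\Phi(\Phi\T D_N\Phi)^{-1}\Phi\T D_N .
\end{equation*}
All the randomness is therefore in the \emph{linear} map $\Pi_N$, and no limit theorem is needed for the non-linear term.

\begin{proposition}\label{prop:sampled}
Under Assumptions \ref{ass:d} and \ref{ass:dom}, the following holds with probability $1$. The iteration \eqref{eq:sampled} is well defined for all large $N$, and for every $w_0$ its iterates tend to $w^*$ as $N,k\to\infty$, at any relative rates.
\end{proposition}

\begin{proof}
Almost surely $D_N\to D$. In case (a) this is the ergodic theorem: the visit frequencies of a finite irreducible chain converge almost surely to its stationary distribution \cite[Theorem~1.10.2]{norris}. In case (b) it is the strong law of large numbers, as the visit counts of the episodes are i.i.d.\ with mean $d$.

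On this event, $\Phi\T D_N\Phi$ is eventually invertible, and the operator norm $\delta_N=\|\Pi_N-\Pi\|_d$ tends to $0$. Since $\Pi T^\pi$ and $T^\pi$ are $\rho$-contractions, every $v$ satisfies
\begin{equation*}
\begin{split}
\|\Pi_NT^\pi v-v^*\|_d
&\le\|\Pi T^\pi v-\Pi T^\pi v^*\|_d+\delta_N\|T^\pi v\|_d\\
&\le(1+\delta_N)\rho\,\|v-v^*\|_d+\delta_N\|T^\pi v^*\|_d .
\end{split}
\end{equation*}
Fix $q\in(\rho,1)$. For large $N$ we have $(1+\delta_N)\rho\le q$, and induction on $k$ gives
\begin{equation*}
\|\Phi w_k-v^*\|_d\le q^k\|\Phi w_0-v^*\|_d+\frac{\delta_N\|T^\pi v^*\|_d}{1-q}.
\end{equation*}
Both terms tend to $0$, and $\Phi$ is injective.
\end{proof}

This proves Proposition~5 of \cite{txm}. Two other readings of its double limit are also covered. For each large $N$ the limit in $k$ exists, because $\Pi_NT^\pi=\Pi T^\pi+(\Pi_N-\Pi)T^\pi$ is a $q$-contraction. If instead step $k$ uses a sample size $N_k\to\infty$, run the induction from a step $j$ with $\sup_{k\ge j}\delta_{N_k}$ in place of $\delta_N$, and let $k\to\infty$ and then $j\to\infty$.

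\subsection{Some Remarks on the Proof}
The contraction proof in \cite{txm} has three parts. It first derives the pointwise comparison
\begin{equation}\label{eq:pointwise}
|T^\pi y-T^\pi z|\le\beta\hat P|y-z|,
\end{equation}
using $\epsilon$-optimal transitions and a case distinction. It then cites $\|\hat Pv\|_d\le\|v\|_d$, which rests on Jensen's inequality, and $\|\Pi v\|_d\le\|v\|_d$ \cite{bertsekas,tvr}. This follows the pattern of the linear theory \cite{tvr,by}. The chain \eqref{eq:chain} uses none of these three estimates, and it treats the projected and unprojected operators together.

The original proof is already short, so the saving should be located precisely. The bound on a difference of infima is standard, and would by itself remove the $\epsilon$ from the derivation of \eqref{eq:pointwise}. The further saving comes from keeping the inner product $\langle g,T^\pi y-T^\pi z\rangle_d$ and expanding it over pairs of states, so that the projection and the transitions are handled by the same inequality.

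The tools are classical. Bounding a bilinear form by its row and column sums is Schur's test \cite{schur}, and Cauchy--Schwarz on two consecutive states appears in the analysis of ordinary temporal difference learning in \cite{brs}. For a single transition matrix, square-root moduli were obtained from Jensen's inequality by Hallak, Tamar and Mannor \cite{htm}; see also \cite{vdlk}. These are the closest precedents we know for Corollary~\ref{cor:avg} below. Viewing a sampled iteration as a perturbed projected iteration is standard for ordinary MDPs \cite{bertsekas}, and \cite{txm} points to the law of large numbers for this step.

\section{Further Consequences}
The proof is complete at this point. We add two observations on what else it gives.

\subsection{Domination on Average}
The chain \eqref{eq:chain} depends on the assumptions only through \eqref{eq:marg}, in which $\hat P$ does not appear.

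\begin{corollary}\label{cor:avg}
Let $d$ be any positive vector such that $d\T P\le C\,d\T$ for all $P\in\cP$, where $\gamma^2C<1$. Then the conclusions of Proposition~\ref{prop:main} and Corollary~\ref{cor:rpvi} hold with $\rho=\gamma\sqrt C$. If $d$ is given by Assumption~\ref{ass:d}, so does the conclusion of Proposition~\ref{prop:sampled}.
\end{corollary}

\begin{proof}
The bounds \eqref{eq:marg} hold with $\gamma$ and $\gamma C$ in place of $\alpha$ and $\beta$. The rest of each proof is unchanged.
\end{proof}

In comparison, Assumption~\ref{ass:dom} asks for $P\le C\hat P$ in every entry, with $\gamma C<1$. Corollary~\ref{cor:avg} tolerates a larger $C$ when $\gamma<1$, and it permits transitions that the exploration chain never makes. An argument through \eqref{eq:pointwise} cannot permit them, since the choice $y=0$, $z=-e_{x'}$, with $e_{x'}$ a coordinate vector, shows that \eqref{eq:pointwise} implies $\gamma P\le\beta\hat P$ for all $P\in\cP$.

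\subsection{Optimality of the Modulus}
The following example shows that the shorter proof loses nothing in the constant.

\begin{proposition}\label{prop:sharp}
For every $C>1$ and $n\ge2$ there is a problem with $n$ states and one feature, satisfying Assumption~\ref{ass:d}(a) and $P\le C\hat P$ for all $P\in\cP$, on which RPVI reads $w_{k+1}=\lambda w_k$ with $\lambda\ge(1-1/n)\gamma\sqrt C$.
\end{proposition}

\begin{proof}
Let $\cX=\{0,\dots,n-1\}$, $r=0$ and $\cP=\{P\}$, where $P$ moves from $x$ to $x+1$ modulo $n$. Let $\hat P$ follow $P$ with probability $1/C$, and jump to $0$ otherwise. This chain is irreducible and aperiodic, with $d_x=d_0C^{-x}$. Take $\phi(x)=C^{x/2}$. Then $d_x\phi(x)^2=d_0$ for all $x$, and $d_x\phi(x)\phi(x+1)=d_0\sqrt C$ for $x<n-1$. Therefore
\begin{equation*}
\lambda=\frac{\gamma\langle\phi,P\phi\rangle_d}{\|\phi\|_d^2}\ge\frac{n-1}{n}\,\gamma\sqrt C. \qedhere
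\end{equation*}
\end{proof}

Thus RPVI can diverge whenever $\gamma^2C>1$. When $\beta>\gamma$, taking $C=\beta/\gamma$ and $n\to\infty$ shows that $\rho=\sqrt{\gamma\beta}$ cannot be lowered in Proposition~\ref{prop:main}. When $\beta\le\gamma$, neither can $\rho=\beta$: with one non-terminal state, $\hat P=1-\epsilon$ and $\cP=\{\beta\hat P/\gamma\}$, the operator $T^\pi$ has modulus $\beta(1-\epsilon)$.

\section{Conclusion}
The convergence theorem of Tamar, Xu and Mannor follows from one Cauchy--Schwarz inequality and the convergence of visit frequencies. The contraction depends only on the row and column sums of the weights $\gamma\,d_xP(x,x')$. Working with these sums shortens the proof, weakens the domination assumption, and gives the optimal modulus.

\begin{thebibliography}{10}

\bibitem{bertsekas}
D.~P. Bertsekas.
\newblock {\em Dynamic Programming and Optimal Control, Vol.~II}.
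\newblock Athena Scientific, fourth edition, 2012.

\bibitem{by}
D.~P. Bertsekas and H.~Yu.
\newblock Projected equation methods for approximate solution of large linear systems.
\newblock {\em Journal of Computational and Applied Mathematics}, 227(1):27--50, 2009.

\bibitem{brs}
J.~Bhandari, D.~Russo, and R.~Singal.
\newblock A finite time analysis of temporal difference learning with linear function approximation.
\newblock In {\em Conference on Learning Theory}, 2018.

\bibitem{htm}
A.~Hallak, A.~Tamar, and S.~Mannor.
\newblock Emphatic {TD} {B}ellman operator is a contraction.
\newblock arXiv:1508.03411, 2015.

\bibitem{iyengar}
G.~N. Iyengar.
\newblock Robust dynamic programming.
\newblock {\em Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem{mandal}
S.~Mandal, Y.~Murthy, and R.~Srikant.
\newblock Finite-time convergence of single-trajectory chi-square robust {Q}-learning with linear function approximation.
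\newblock arXiv:2510.01721.

\bibitem{nilim}
A.~Nilim and L.~{El Ghaoui}.
\newblock Robust control of {M}arkov decision processes with uncertain transition matrices.
\newblock {\em Operations Research}, 53(5):780--798, 2005.

\bibitem{norris}
J.~R. Norris.
\newblock {\em Markov Chains}.
\newblock Cambridge University Press, 1997.

\bibitem{panaganti}
K.~Panaganti and D.~Kalathil.
\newblock Robust reinforcement learning using least squares policy iteration with provable performance guarantees.
\newblock In {\em International Conference on Machine Learning}, 2021.

\bibitem{puterman}
M.~L. Puterman.
\newblock {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
\newblock Wiley, 1994.

\bibitem{roy}
A.~Roy, H.~Xu, and S.~Pokutta.
\newblock Reinforcement learning under model mismatch.
\newblock In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{schur}
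I.~Schur.
\newblock Bemerkungen zur {T}heorie der beschr\"ankten {B}ilinearformen mit unendlich vielen {V}er\"anderlichen.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 140:1--28, 1911.

\bibitem{tmx}
A.~Tamar, S.~Mannor, and H.~Xu.
\newblock Scaling up robust {MDP}s using function approximation.
\newblock In {\em International Conference on Machine Learning}, PMLR 32(2):181--189, 2014.

\bibitem{txm}
A.~Tamar, H.~Xu, and S.~Mannor.
\newblock Scaling up robust {MDP}s by reinforcement learning.
\newblock arXiv:1306.6189, 2013.

\bibitem{tvr}
J.~N. Tsitsiklis and B.~Van~Roy.
\newblock An analysis of temporal-difference learning with function approximation.
\newblock {\em IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.

\bibitem{vdlk}
L.~van~der Laan and N.~Kallus.
\newblock Fitted {Q}-evaluation without {B}ellman completeness via occupancy weighting.
\newblock arXiv:2512.23805.

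\bibitem{zhou}
R.~Zhou, T.~Liu, M.~Cheng, D.~Kalathil, P.~R. Kumar, and C.~Tian.
\newblock Natural actor-critic for robust reinforcement learning with function approximation.
\newblock In {\em Advances in Neural Information Processing Systems}, 2023.

\end{thebibliography}

\end{document}
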